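\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\tol}{\mathit{tol}}
\newcommand{\Imm}{\mathit{Im}}
\newcommand{\Amm}{\mathit{Am}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}

\title{A Doubly Exponential Lower Bound for the Random Active Set Method with a Positive Tolerance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The random active set method of Gu and Gao solves strictly convex quadratic problems with simple bounds by exchanging infeasible indexes at random, where a multiplier counts as infeasible only if it is below $-\tol$. Their termination proof gives a doubly exponential bound on the expected number of iterations. We show that this order cannot be improved for any $\tol>0$. With $n$ variables, and with any rule that keeps the exchange probabilities in a fixed interval $[\sigma,1-\sigma]$, $\sigma>0$, the worst-case expected number of iterations is $2^{2^{\Theta(n)}}$, whereas it is $2^{O(n^2)}$ for $\tol=0$. Our examples are banded and have an exponentially large condition number, which we prove to be necessary. On them, every sequence of exchanges from the all-active start needs exponentially many steps, although $n$ steps suffice without the tolerance. If a primal tolerance is used as well, termination fails: we give a problem with five variables on which no sequence of exchanges from that start ever stops. All results are in exact arithmetic.
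\end{abstract}

\section{Introduction}\label{sec:1}

We study the worst-case behavior of active set methods for the problem
\begin{equation}\label{qp}
\begin{array}{cl}
\min\limits_{x\in\mathbb R^n} & f(x)=\frac12x^TQx+g^Tx\\
\text{s.t.} & x\ge 0,
\end{array}
\end{equation}
where $Q$ is symmetric positive definite. Such a method keeps an inactive set $I\subseteq\{1,\dots,n\}$ and its complement, the active set $A$. It computes
\begin{equation}\label{kkt}
x_I=-Q_{I,I}^{-1}g_I,\qquad x_A=0,\qquad s=Qx+g,
\end{equation}
so that $s_I=0$ and $x$ minimizes $f$ among the vectors that vanish outside $I$. The point $x$ solves \eqref{qp} exactly when $x\ge0$ and $s\ge0$. Given a tolerance $\tol\ge0$, the violations of these conditions are collected in
\begin{equation}\label{sets}
\Imm=\{i\in I\mid x_i\le0\},\qquad \Amm=\{j\in A\mid s_j<-\tol\}.
\end{equation}
We call the indexes in $\Imm\cup\Amm$ \emph{exchangeable}, and we call $I$ \emph{terminal} if there are none. An \emph{exchange path} is a sequence $I_0,I_1,\dots$ in which the symmetric difference $I_t\triangle I_{t+1}$ consists of indexes exchangeable at $I_t$.

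Many methods differ only in the exchange path that they choose. Fletcher's method \cite{Fletcher} exchanges one index at a time and maintains a feasible point whose objective value never increases. Murty's method \cite{Murty} exchanges the least exchangeable index. Kunisch and Rendl \cite{KR} exchange all of them, which is often fast but can cycle \cite{CHR}. J\'udice and Pires \cite{JP} combine block exchanges with Murty's rule as a safeguard.

In the Random Active Set method (RAS) of Gu and Gao \cite{GG}, each exchangeable index is exchanged independently with a probability in $[\sigma,1-\sigma]$, where $0<\sigma\le1/2$. Their algorithm is stated with the sets \eqref{sets}, and their experiments use $\tol=10^{-8}$ or $\tol=10^{-10}$. They prove termination with probability one by waiting until RAS happens to copy a whole run of Fletcher's method. If such runs have length at most $\bar K$, this bounds the expected number of iterations by $\bar K\sigma^{-n\bar K}$, and the general bound on $\bar K$ is exponential in $n$. In their conclusions they suggest that a better analysis may give stronger results and guide the choice of the probabilities.

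For $\tol=0$ a much better bound does hold. It goes back to Stickney and Watson \cite{SW}, see also \cite{FFGL}, that the solution can be reached from any set in at most $n$ exchanges. Hence RAS needs at most $n\sigma^{-n^2}$ iterations in expectation. The same fact limits the lower bounds that are possible without a tolerance, since each of them must exploit the weakness of a particular rule. The published result closest to ours is that of Morris \cite{Morris}: exchanging one uniformly random index can take $((n-1)/2)!$ expected steps on a linear complementarity problem with a nonsymmetric P-matrix. For Wolfe's related minimum-norm-point method, exponential lower bounds are known for several deterministic rules, and superpolynomial ones for two randomized rules \cite{DHR,DM26}. The active set lower bounds of \cite{DM25,BDHM} hold for all pivot rules, but they concern nonconvex problems. Hall and McKinnon \cite{HM} showed that a procedure based on expanding tolerances can fail to prevent cycling of the simplex method on degenerate linear programs.

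We show that the tolerance changes the complexity of \eqref{qp} for all exchange rules at once, however small it is. For every $\tol>0$ and $m\ge1$ we construct a banded problem with $n=8m+3$ variables on which every exchange path from $I_0=\emptyset$ needs at least $2^m$ steps to reach a terminal set. On the same problem RAS needs at least $\frac12\exp(\sigma^32^m)$ iterations in expectation, even if its probabilities are chosen in $[\sigma,1-\sigma]$ with full knowledge of the data and the history. So the doubly exponential bound behind the proof in \cite{GG} has the right order for the algorithm stated there. We also show that the termination theorem of \cite{GG} becomes false if the primal test in \eqref{sets} is given a tolerance too. Table~\ref{tab:summary} summarizes the three cases.

\begin{table}[htb]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|c|c|}
\hline
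positive tolerances & shortest path to a terminal set & expected iterations of RAS\\
\hline
none & at most $n$ \cite{SW} & at most $n\sigma^{-n^2}$\\
dual only, as in \cite{GG} & $2^{\Theta(n)}$ & $2^{2^{\Theta(n)}}$\\
primal and dual & need not exist ($n=5$) & infinite ($n=5$)\\
\hline
\end{tabular}
\caption{Worst case over problems and initial sets, for fixed $\sigma$.}\label{tab:summary}
\end{table}

The reason for these effects is that a tolerance gives each index a memory. There is a range of data in which the index stays active if it is active, and stays inactive if it is inactive. Elements with this behavior are called hysterons in physics \cite{TvH}. We use them to build a counter in which each stage runs the stage below it, clears it, and runs it again. This recursion is borrowed from the exponential lower bounds for symmetric threshold networks and local search \cite{HL,SY,MT}. What is new here is its realization inside a strictly convex problem, together with a pair of variables that makes RAS restart the counter with constant probability at every count.

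Section~\ref{sec:2} proves the upper bounds, including one in terms of the condition number. Section~\ref{sec:3} constructs the hard problems and proves the lower bounds. Section~\ref{sec:4} treats the case of two tolerances, and Section~\ref{sec:5} concludes.

\section{Exchange paths and upper bounds}\label{sec:2}

Throughout, RAS means the generic method of \cite[Section 2]{GG}. At a nonterminal set $I_t$, a \emph{probability rule} assigns a number in $[\sigma,1-\sigma]$ to each exchangeable index. These numbers may depend on $Q$, $g$ and the whole history. The indexes are then exchanged independently with these probabilities. The tuned method of \cite[Section 3]{GG} is a special case with $\sigma=0.01$.

Let $T$ be the first time at which $I_T$ is terminal. Let $N\le T$ be the number of iterations in which the set actually changes, since only these require a new linear solve. Our upper bounds are for $T$ and our lower bounds are for $N$, so both hold for either way of counting.

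Write $x^*$ for the solution of \eqref{qp}, and put $s^*=Qx^*+g$ and $I^*=\{i\mid x_i^*>0\}$. Let $\lambda$ and $\Lambda$ be the smallest and largest eigenvalues of $Q$, and let $\kappa(Q)=\Lambda/\lambda$. Lemma~\ref{lem:toward} follows the short path of \cite{SW} as far as the tolerance allows. Lemma~\ref{lem:descent} continues with Fletcher's descent argument. Theorem~\ref{thm:upper} then applies the copying argument of \cite{GG} to the resulting path.

\begin{lemma}\label{lem:toward}
From any set, an exchange path of at most $n$ steps leads to a set $I$ at which the componentwise maximum $u=\max(x,0)$ satisfies
\[
f(u)-f(x^*)\le n\,\tol^2\Big(\frac1\lambda+\frac{\Lambda}{2\lambda^2}\Big).
\]
If $\tol=0$, this set is terminal.
\end{lemma}

\begin{proof}
As long as $I\triangle I^*$ contains an exchangeable index, exchange it. This stops after at most $n$ steps. At that point $x_i>0$ on $I\setminus I^*$, and $s_j\ge-\tol$ on $I^*\setminus I$. In particular $x_i\ge0$ whenever $s_i^*>0$, so $u^Ts^*=x^Ts^*\ge0$. Put $d=x-x^*$. Since $Qd=s-s^*$ and $x^Ts=(x^*)^Ts^*=0$,
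\[
d^TQd+x^Ts^*=-s^Tx^*\le\tol\sum_{j\in I^*\setminus I}x_j^*\le\tol\sqrt n\,\|d\|.
\]
Hence $\|d\|\le\tol\sqrt n/\lambda$ and $u^Ts^*\le n\,\tol^2/\lambda$. The bound follows from $\|u-x^*\|\le\|d\|$ and
\[
f(u)-f(x^*)=u^Ts^*+\tfrac12(u-x^*)^TQ(u-x^*).
\]
If $\tol=0$, then $x=x^*$. Since $x_i>0$ on $I\setminus I^*$, this gives $I=I^*$, which is terminal.
\end{proof}

\begin{lemma}\label{lem:descent}
Let $\tol>0$, and let $u\ge0$ vanish outside $I$. Then some exchange path from $I$ reaches a terminal set in at most $n+4\Lambda(f(u)-f(x^*))/\tol^2$ steps.
\end{lemma}

\begin{proof}
We update the pair $(I,u)$, keeping $u$ nonnegative and zero outside $I$. Let $x$ and $s$ be given by \eqref{kkt}, so that $f(x)\le f(u)$.

If $\Imm\ne\emptyset$, let $u'$ be the last nonnegative point on the segment from $u$ to $x$. Then $f(u')\le f(u)$, and $u'_i=0$ for some $i\in\Imm$. Replace $(I,u)$ by $(I\setminus\{i\},u')$.

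If $\Imm=\emptyset$ and $j\in\Amm$, replace $(I,u)$ by $(I\cup\{j\},\,x-(s_j/Q_{jj})e_j)$. This lowers $f(u)$ by at least $s_j^2/(2Q_{jj})\ge\tol^2/(2\Lambda)$.

There are thus at most $2\Lambda(f(u)-f(x^*))/\tol^2$ additions, where $u$ is the initial vector. The number of removals exceeds the number of additions by at most $n$.
\end{proof}

\begin{theorem}\label{thm:upper}
Put $L=n$ if $\tol=0$, and $L=\min\{2^n,\lfloor 8n\kappa(Q)^2\rfloor\}$ if $\tol>0$. From every set, some exchange path reaches a terminal set in at most $L$ steps. For every probability rule and every initial set, $\E T\le L\sigma^{-nL}$.
\end{theorem}

\begin{proof}
For $\tol=0$ the path is given by Lemma~\ref{lem:toward}. For $\tol>0$ the two lemmas give a path of at most $2n+4n\kappa(Q)+2n\kappa(Q)^2\le8n\kappa(Q)^2$ steps. A shortest path visits no set twice, so it also has fewer than $2^n$ steps.

RAS makes any prescribed step of an exchange path with conditional probability at least $\sigma^n$. Given any history, it therefore stops within the next $L$ iterations with probability at least $\sigma^{nL}$. So $\P(T>jL)\le(1-\sigma^{nL})^j$ for all $j\ge0$, and summing over $j$ gives the bound.
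\end{proof}

\section{Lower bounds with a dual tolerance}\label{sec:3}

It is convenient to give each index its own tolerance $\tau_j>0$, that is, to take $\Amm=\{j\in A\mid s_j<-\tau_j\}$. The following lemma reduces this to a common tolerance.

\begin{lemma}\label{lem:scale}
Let $\tol>0$, $\alpha>0$ and $D=\operatorname{diag}(\tol/\tau_j)$. For every $I$, the vectors \eqref{kkt} of the problem with data $(\alpha DQD,\,Dg)$ are $x'=\alpha^{-1}D^{-1}x$ and $s'=Ds$. In particular, $x'_j$ and $x_j$ have the same sign, and $s'_j<-\tol$ if and only if $s_j<-\tau_j$.
\end{lemma}

\begin{proof}
We have $\alpha DQDx'+Dg=D(Qx+g)=s'$, $x'_A=0$ and $s'_I=0$. These equations determine the vectors \eqref{kkt}.
\end{proof}

\subsection{The problem}

Fix $m\ge1$ and put $K=2m$. Let $\eps$ be the reciprocal of a large integer. In the construction and in Lemmas~\ref{lem:pd}--\ref{lem:rules}, every $O(\cdot)$ hides an absolute constant that does not depend on $m$, $\eps$, the level or the set $I$. We shall require $\eps$ to be small compared with finitely many such constants. One value of $\eps$ therefore works for all $m$.

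There are three special indexes $a$, $b$ and $v$. The indexes $a$ and $b$ form \emph{level} $0$, and we put $r_0=1$. For $1\le k\le K$, level $k$ consists of the indexes $(k,1),\dots,(k,r_k)$, with variables $x_k=(x_{k,1},\dots,x_{k,r_k})$. Table~\ref{tab:levels} gives the parameters of these levels. Note that $c_{k,i}=\phi_{k,i}-\phi_{k,i-1}$, and that the number of variables is $n=8m+3$.

\begin{table}[htb]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|c|c|c|c|c|}
\hline
$k$ & $r_k$ & $(\phi_{k,0},\dots,\phi_{k,r_k})$ & $(c_{k,1},\dots,c_{k,r_k})$ & $\eps_k$ & $\delta_k$\\
\hline
odd & $5$ & $(-1,1,2,-1,1,2)$ & $(2,1,-3,2,1)$ & $\eps^2$ & $100\eps^2-8\eps$\\
even & $3$ & $(1,-1,1,2)$ & $(-2,2,1)$ & $\eps$ & $100\eps$\\
\hline
\end{tabular}
\caption{Parameters of the levels $1\le k\le K$.}\label{tab:levels}
\end{table}

Define the weights
\[
H_0=1,\qquad H_k=H_{k-1}/\eps_k,\qquad H=H_K/\eps^2=\eps^{-3m-2},\qquad \mu=\eps^3/H,
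\]
and the affine functions
\begin{gather*}
w=\mu x_b,\qquad z=x_v+w,\qquad X_0=x_a+x_b,\qquad \xi_K=2z-1,\\
X_k=\sum_{i=1}^{r_k}x_{k,i},\qquad \xi_{k-1}=\phi_{k,0}+\sum_{i=1}^{r_k}c_{k,i}x_{k,i}\qquad(1\le k\le K).
\end{gather*}
The objective function is
\begin{equation}\label{obj}
\begin{aligned}
f(x)={}&\tfrac12X_0^2-\xi_0X_0+\sum_{k=1}^KH_k\Big(\tfrac12\|x_k\|^2-\tfrac12\delta_kX_k^2-\xi_kX_k\Big)\\
&+H\Big(\tfrac12z^2-z+\tfrac12w^2-2w\Big).
\end{aligned}
\end{equation}
The tolerances are $\tau_a=\tau_b=1/2$, $\tau_v=H(1-\eps^2)$ and $\tau_{k,i}=H_k\theta_{k,i}$, where
\begin{equation}\label{theta}
\theta_{k,i}=1+\eps_k\big(100(i-1)+\beta_{k,i}\big),\qquad
\beta_{k,i}=\begin{cases}-1&\text{if }c_{k,i}=2,\\ r_{k-1}-\frac12&\text{if }c_{k,i}=1,\\ -31&\text{if }c_{k,i}<0.\end{cases}
\end{equation}
For small $\eps$, all tolerances lie in $[1/2,H]$. Differentiating \eqref{obj} gives
\begin{align}
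s_{k,i}&=H_k(x_{k,i}-y_{k,i}),\quad\text{where } y_{k,i}=\eta_k+\eps_kc_{k,i}X_{k-1}\text{ and }\eta_k=\xi_k+\delta_kX_k,\label{sk}\\
s_v&=H(z-1-2\eps^2X_K),\label{sv}\\
s_a&=X_0-\xi_0,\qquad s_b=s_a+\mu\big(s_v+H(w-2)\big).\label{sab}
\end{align}
Thus an inactive index $(k,i)$ has $x_{k,i}=y_{k,i}$ and is exchangeable exactly when $y_{k,i}\le0$. An active index $(k,i)$ is exchangeable exactly when $y_{k,i}>\theta_{k,i}$.

Here is the idea of the construction. The indexes of level $k$ enter $I$ one by one, and after $j$ of them have entered, level $k-1$ receives the signal $\xi_{k-1}\approx\phi_{k,j}$. The signal $-1$ empties level $k-1$, and the signal $1$ lets it fill. The thresholds \eqref{theta} make level $k$ wait until these tasks are finished. An odd level has the level below it filled twice. The even levels stop errors from accumulating, which allows $\eps$ to be a constant. Finally, if $a$ and $b$ enter together, they take huge values of opposite signs. Their sum $X_0$ hides this from the levels, but $x_v$ becomes negative. If $v$ then leaves $I$, the count starts again.

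\subsection{Exchangeable indexes}

Given $I$, let $\nu_k$ be the number of inactive indexes of level $k\ge1$. Let $\nu_0=1$ if $a\in I$ or $b\in I$, and $\nu_0=0$ otherwise. Level $k$ is \emph{empty} if $\nu_k=0$ and \emph{full} if $\nu_k=r_k$. The next two lemmas give estimates that hold at every set $I$. Lemma~\ref{lem:rules} turns them into combinatorial rules.

\begin{lemma}\label{lem:pd}
The Hessian of \eqref{obj} is positive definite and has condition number $O(H/\mu^2)$. At every set $I$,
\begin{equation}\label{crude}
z=O(1),\qquad X_0=O(\sqrt H),\qquad s_b=s_a+O(\eps^3).
\end{equation}
Unless both $a$ and $b$ belong to $I$, we also have $w=O(\eps^3)$.
\end{lemma}

\begin{proof}
Consider the linear change of variables
\[
q=Jx=\big(X_0,\ \sqrt{H_1}\,x_1,\ \dots,\ \sqrt{H_K}\,x_K,\ \sqrt H\,z,\ \sqrt H\,w\big).
\]
It is invertible, because $x_b=w/\mu$, $x_a=X_0-x_b$ and $x_v=z-w$. Moreover $\|J\|=O(\sqrt H)$ and $\|J^{-1}\|=O(1/\mu)$. In the new variables, $f=\frac12q^TPq-h^Tq$ with $\|h\|^2\le1+5\sum_kH_k+5H=O(H)$. The matrix $P$ differs from the identity in a bounded number of entries per row, and each difference is $O(\sqrt\eps)$. For small $\eps$ its eigenvalues therefore lie in $[1/2,2]$. The Hessian is $J^TPJ$, which proves the first statement.

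At any set $I$ we have $f(x)\le f(0)=0$. Hence $\frac14\|q\|^2\le\|h\|\|q\|$, and so $\|q\|=O(\sqrt H)$. This gives $z,w=O(1)$, $X_0=O(\sqrt H)$ and $X_K=O(1/\eps)$. Then $s_v=O(H)$ by \eqref{sv}, and $s_b-s_a=O(\mu H)=O(\eps^3)$ by \eqref{sab}. Finally, $w=0$ if $b\notin I$, and $w=\mu X_0=O(\eps^3)$ if $a\notin I$.
\end{proof}

\begin{lemma}\label{lem:local}
At every set $I$, the following statements hold for $0\le k\le K$.
\begin{enumerate}
\item[(a)] $|X_k|\le6(1+|\xi_k|)$. In particular, $X_K=O(1)$.
\item[(b)] If $|\xi_k|\le3$, then $X_k=\nu_k\xi_k+O(\eps)$. If also $k\ge1$, then $X_{k-1}=O(1)$ and $y_{k,i}=\xi_k+O(\eps)$ for all $i$.
\item[(c)] If $|\xi_k+1|\le1/2$, then level $k$ contains an exchangeable index if and only if it is not empty.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $k=0$. If the level is empty, then $X_0=0$. Otherwise $s_a=0$ or $s_b=0$, and so $X_0=\xi_0+O(\eps^3)$ by \eqref{sab} and \eqref{crude}. This proves (a) and (b) for $k=0$.

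Let $k\ge1$, assume (a) for $k-1$, and put $M=\max_i|x_{k,i}|$. Then $|X_k|\le5M$ and $|\xi_{k-1}|\le1+9M$, so $X_{k-1}=O(1+M)$. By \eqref{sk},
\[
y_{k,i}=\xi_k+O\big(\eps(1+M)\big).
\]
Each $x_{k,i}$ equals $0$ or $y_{k,i}$. Hence $M\le|\xi_k|+O(\eps(1+M))$, which gives $M\le\frac65(1+|\xi_k|)$ for small $\eps$. This proves the inequality in (a), and $X_K=O(1)$ follows from $\xi_K=2z-1=O(1)$. If $|\xi_k|\le3$, then $M\le5$, and the estimates above give (b).

For (c), first let $k\ge1$. By (b), every $y_{k,i}$ is negative, so the exchangeable indexes of level $k$ are exactly its inactive ones. Now let $k=0$. If the level is empty, then $s_a=-\xi_0$ and $s_b=-\xi_0+O(\eps^3)$ are positive. If it is not empty, then $x_a+x_b<0$ by (b), so $a$ or $b$ belongs to $\Imm$.
\end{proof}

Level $k\ge1$ is \emph{at position} $j$ if its inactive indexes are exactly $(k,1),\dots,(k,j)$, where $0\le j\le r_k$. We define the \emph{running} levels from the top down. Level $K$ is running if $v\in I$. Level $k-1$ is running if level $k$ is running and is at a position $j<r_k$ with $c_{k,j+1}=1$. These positions are $j=1,4$ for odd $k$ and $j=2$ for even $k$.

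\begin{lemma}\label{lem:rules}
At every set $I$, the following rules hold.
\begin{enumerate}
\item[(R1)] If $v\notin I$, then $I$ is not terminal, and $v$ is exchangeable only if level $K$ is empty and contains no exchangeable index.
\item[(R2)] If $v\in I$, then $v$ is exchangeable if and only if $a,b\in I$.
\item[(R3)] If level $0$ is running and empty, then both $a$ and $b$ are exchangeable.
\item[(R4)] Let level $k\ge1$ be running and at position $j$. Then no index $(k,i)$ with $i\ne j+1$ is exchangeable. If $j<r_k$, there are three cases.
\begin{itemize}
\item If $c_{k,j+1}<0$, then $(k,j+1)$ is exchangeable.
\item If $c_{k,j+1}=1$, then $(k,j+1)$ is exchangeable if and only if level $k-1$ is full.
\item If $c_{k,j+1}=2$, then $(k,j+1)$ is exchangeable if and only if level $k-1$ is empty. In this case, level $k-1$ contains an exchangeable index if and only if it is not empty.
\end{itemize}
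\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Rule (R1).} Here $z=w$. Suppose first that $a,b\in I$. Then $s_a=s_b=0$, so $s_v=H(2-w)$ by \eqref{sab}. Comparing with \eqref{sv} gives $w=3/2+O(\eps^2)$. Thus $s_v>0$, and $v$ is not exchangeable. Also $x_a=X_0-wH/\eps^3<0$ by \eqref{crude}, so $I$ is not terminal.

Otherwise $w=O(\eps^3)$, so $\xi_K=-1+O(\eps^3)$ and $X_K=-\nu_K+O(\eps)$. By \eqref{sv},
\[
-s_v-\tau_v=H\eps^2\big(1-2\nu_K+O(\eps)\big).
\]
So $v$ is exchangeable exactly when level $K$ is empty. By Lemma~\ref{lem:local}(c), level $K$ contains an exchangeable index exactly when it is not empty. This proves (R1).

\textbf{Rule (R2).} Here $s_v=0$, so
\begin{equation}\label{top}
z=1+O(\eps^2),\qquad \xi_K=1+O(\eps^2).
\end{equation}
If $a,b\in I$, then \eqref{sab} gives $w=2$, so $x_v=z-w<0$. Otherwise $w=O(\eps^3)$ and $x_v>0$.

\textbf{Signals of running levels.} We claim that every running level $k$ satisfies
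\begin{equation}\label{signal}
\xi_k=1+O(\eps)\qquad\text{and, if $k\ge1$,}\qquad \eta_k=1+100\eps_kX_k+O(\eps\eps_k).
\end{equation}
If $k<K$ and level $k+1$ is at position $j$, then \eqref{sk} gives the exact identity
\begin{equation}\label{pass}
\xi_k=\phi_{k+1,0}+(\phi_{k+1,j}-\phi_{k+1,0})\,\eta_{k+1}+\eps_{k+1}X_k\sum_{i=1}^jc_{k+1,i}^2.
\end{equation}

Let $k$ be odd. Then level $k+1$ is even and at position $2$. The coefficient of $\eta_{k+1}$ in \eqref{pass} vanishes, and $\xi_k=1+8\eps X_k$. Together with Lemma~\ref{lem:local}(a), this gives $|\xi_k|\le2$ and $X_k=O(1)$. Hence $\xi_k=1+O(\eps)$, and $\eta_k=1+100\eps^2X_k$ exactly. This case uses no estimate from higher levels.

Let $k<K$ be even. Then level $k+1$ is odd, running, and at position $1$ or $4$. The odd case gives $\eta_{k+1}=1+O(\eps^2)$, and Lemma~\ref{lem:local}(b) applied to level $k+1$ gives $X_k=O(1)$. So \eqref{pass} yields $\xi_k=-1+2\eta_{k+1}+O(\eps^2)=1+O(\eps^2)$. For $k=K$ the same estimate is \eqref{top}. Since $\eps_k=\eps$ and $\delta_k=100\eps$ for even $k\ge2$, the claim follows.

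\textbf{Rule (R3).} Here $X_0=0$. By \eqref{sab}, \eqref{crude} and \eqref{signal}, both $s_a$ and $s_b$ equal $-1+O(\eps)<-1/2$.

\textbf{Rule (R4).} By \eqref{signal} and Lemma~\ref{lem:local}(b), we have $x_{k,i}=1+O(\eps)$ for $i\le j$. These indexes are therefore not exchangeable. It also follows that $X_k=j+O(\eps)$ and $\xi_{k-1}=\phi_{k,j}+O(\eps)$. Lemma~\ref{lem:local}(b) applied to level $k-1$ gives $X_{k-1}=\nu_{k-1}\phi_{k,j}+O(\eps)$. Combining \eqref{theta}, \eqref{sk} and \eqref{signal}, we obtain for $i>j$
\begin{equation}\label{margin}
\frac{y_{k,i}-\theta_{k,i}}{\eps_k}=100(j+1-i)+c_{k,i}\phi_{k,j}\nu_{k-1}-\beta_{k,i}+O(\eps).
\end{equation}
The index $(k,i)$ is exchangeable exactly when this quantity is positive. We have $|c_{k,i}\phi_{k,j}\nu_{k-1}|\le30$ and $|\beta_{k,i}|\le31$, so it is negative for $i\ge j+2$. For $i=j+1$, the right side of \eqref{margin} without its error term is
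\[
\begin{array}{ll}
\text{at least }1 & \text{if }c_{k,j+1}<0,\\[2pt]
\nu_{k-1}-r_{k-1}+\frac12 & \text{if }c_{k,j+1}=1,\text{ because then }\phi_{k,j}=1,\\[2pt]
1-2\nu_{k-1} & \text{if }c_{k,j+1}=2,\text{ because then }\phi_{k,j}=-1.
\end{array}
\]
Each of these has absolute value at least $1/2$, and their signs give the three cases. In the last case $\xi_{k-1}=-1+O(\eps)$, so Lemma~\ref{lem:local}(c) gives the statement about level $k-1$.
\end{proof}

\subsection{Number of iterations}

The next two lemmas use only the rules (R1)--(R4). They concern an arbitrary exchange path $I_0,I_1,\dots$ with $v\notin I_0$.

\begin{lemma}\label{lem:order}
If level $k$ is running at time $t+1$ but not at time $t$, then it is empty at time $t+1$. While a level $k\ge1$ keeps running, it is always at some position, and each step leaves this position unchanged or increases it by one.
\end{lemma}

\begin{proof}
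No level is running at time $0$. So for each $k\ge1$, the second statement follows from the first and (R4). We prove the first by downward induction on $k$.

If level $K$ starts running at time $t+1$, then $v$ is active and exchangeable at time $t$. By (R1), level $K$ is empty at time $t$ and cannot change in this step.

Suppose that level $k-1$ starts running at time $t+1$. At that time level $k$ is running and at a position $j\ge1$ with $c_{k,j+1}=1$. Since level $k$ is not empty, the induction hypothesis shows that it was already running at time $t$, at position $j$ or $j-1$. Position $j$ is excluded, because level $k-1$ was not running. So $(k,j)$ was exchanged at time $t$. In Table~\ref{tab:levels}, every entry $c_{k,j+1}=1$ is preceded by $c_{k,j}=2$. By the last case of (R4), level $k-1$ was empty at time $t$ and could not change in this step.
\end{proof}

We call a time $t$ \emph{critical} if level $0$ is running and empty at $I_t$.

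\begin{lemma}\label{lem:count}
Suppose that $I_T$ is terminal. Then $v\in I_T$. If $S$ is the least time such that $v\in I_t$ for all $S\le t\le T$, then $[S,T-2]$ contains at least $2^m$ critical times.
\end{lemma}

\begin{proof}
By (R1), $v\in I_T$. Let $\ell$ be the lowest running level at time $T$. We first show that level $\ell$ is full. For $\ell=0$ this follows from (R3). For $\ell\ge1$, suppose that the level is at a position $j<r_\ell$. Then $c_{\ell,j+1}\ne1$, because level $\ell-1$ is not running. The other two cases of (R4) each give an exchangeable index, which is a contradiction. So level $\ell$ is full. If $\ell<K$, the second case of (R4) gives an exchangeable index in level $\ell+1$. Hence $\ell=K$.

Thus level $K$ runs throughout $[S,T]$ and is full at time $T$. By Lemma~\ref{lem:order}, it is empty at time $S$. It remains to prove the following claim and apply it with $k=K$.

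\emph{If level $k$ runs throughout $[t_0,t_1]$, is empty at $t_0$ and is full at $t_1$, then $[t_0,t_1-1]$ contains at least $2^{\lceil k/2\rceil}$ critical times. For $k\ge1$, so does $[t_0,t_1-2]$.}

For $k=0$, the time $t_0<t_1$ is critical. Let $k\ge1$. By Lemma~\ref{lem:order}, level $k$ passes through the positions $0,1,\dots,r_k$ in order. Take $j$ with $c_{k,j+1}=1$, and let $[t',t'']\subseteq[t_0+1,t_1-1]$ be the interval spent at position $j$. Level $k-1$ runs throughout this interval. It does not run at time $t'-1$, so it is empty at time $t'$. It is full at time $t''$ by (R4), because $(k,j+1)$ is exchanged then. By induction, $[t',t''-1]$ contains at least $2^{\lceil(k-1)/2\rceil}$ critical times. There are two such positions $j$ for odd $k$ and one for even $k$, which proves the claim.
\end{proof}

\begin{theorem}\label{thm:lower}
There is an absolute constant $C>1$ with the following property. For every $m\ge1$ and $\tol>0$, there is a problem \eqref{qp} with $n=8m+3$ variables such that $\kappa(Q)\le C^m$, $Q_{ij}=0$ for $|i-j|\ge15$, and the entries of $Q$ and $g/\tol$ are rational numbers of $O(m)$ bits. For every initial set $I_0$ that omits one specified index, and in particular for $I_0=\emptyset$, the following statements hold.
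\begin{enumerate}
\item[(i)] Every exchange path from $I_0$ to a terminal set has at least $2^m$ steps.
\item[(ii)] For every $\sigma\in(0,1/2]$ and every probability rule with values in $[\sigma,1-\sigma]$, RAS satisfies
\[
\P(N\le t)\le t\exp(-\sigma^32^m)\quad\text{for all }t\ge0,\qquad \E N\ge\tfrac12\exp(\sigma^32^m).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $\eps$ small enough for the lemmas above, and apply Lemma~\ref{lem:scale} to \eqref{obj} with $\alpha=\tol^{-2}$. This gives a problem with the common tolerance $\tol$ and the same exchangeable indexes at every set. The specified index is $v$.

The scaling multiplies the condition number by at most $(2H)^2$. Since $H=\eps^{-3m-2}$, Lemma~\ref{lem:pd} gives $\kappa(Q)\le C^m$. Each entry of $Q$ and $g/\tol$ is obtained from constants, $\eps$ and the weights by a bounded number of arithmetic operations, so it has $O(m)$ bits. Regard $\{a,b,v\}$ as block $0$ and level $k\ge1$ as block $k$. Then \eqref{obj} couples only blocks that are adjacent in the cyclic order $0,1,\dots,K$. In the order $0,1,K,2,K-1,\dots$, coupled blocks are at most two places apart. Each block has at most five indexes, which gives the band structure.

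Statement (i) follows from Lemma~\ref{lem:count}.

For (ii), call a critical time $t$ \emph{fatal} if $a,b\in I_{t+1}$ and $v\notin I_{t+2}$. At a critical time, $a$ and $b$ are exchangeable by (R3), and $v$ is not exchangeable by (R2). So $a,b,v\in I_{t+1}$ with conditional probability at least $\sigma^2$. In that case (R2) shows that $v$ leaves in the next iteration with conditional probability at least $\sigma$. Given the history up to a critical time, that time is therefore fatal with probability at least $\sigma^3$.

Let $S_1<S_2<\cdots$ be the times $t$ with $v\in I_t\setminus I_{t-1}$. The $\ell$th \emph{attempt} starts at $S_\ell$ and lasts as long as $v$ stays inactive. Fix $\ell$, and let $R_1<R_2<\cdots$ be the critical times from $S_\ell$ on. These are stopping times, taken to be infinite if they do not exist. Whether $R_{i-1}$ is fatal is known at time $R_i$. This is clear if $R_i\ge R_{i-1}+2$. If $R_i=R_{i-1}+1$, then level $0$ is empty at time $R_{i-1}+1$, so $R_{i-1}$ is not fatal. Conditioning successively on the histories up to $R_i,R_{i-1},\dots,R_1$ gives
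\[
\P\big(R_i<\infty\text{ and none of }R_1,\dots,R_i\text{ is fatal}\big)\le(1-\sigma^3)^i.
\]

Suppose that RAS stops during the $\ell$th attempt. By Lemma~\ref{lem:count}, $R_{2^m}\le T-2$. Since $v$ is inactive throughout $[S_\ell,T]$, none of $R_1,\dots,R_{2^m}$ is fatal. So this event has probability at most $p=\exp(-\sigma^32^m)$.

RAS can stop only during an attempt, and each attempt begins with a change of the set. Also $T<\infty$ almost surely by Theorem~\ref{thm:upper}. A union bound over the first $\lfloor t\rfloor$ attempts gives $\P(N\le t)\le tp$. Finally, $\E N\ge\int_0^{1/p}(1-tp)\,dt=1/(2p)$.
\end{proof}

The experiments in \cite{GG} show that RAS is sensitive to the condition number. Theorems~\ref{thm:upper} and~\ref{thm:lower} determine the form of this dependence in the worst case.

\begin{corollary}\label{cor}
Fix $\tol>0$, $\sigma\in(0,1/2]$ and a probability rule. Let $W(n,\kappa)$ be the supremum of $\E N$ over all problems \eqref{qp} with $n$ variables and $\kappa(Q)\le\kappa$, and over all initial sets. If $n$ is large enough in terms of $\sigma$, and $n\le\kappa\le\infty$, then
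\[
\log\log W(n,\kappa)=\Theta\big(\min\{n,\log\kappa\}\big)
\]
with absolute implied constants. In particular, $W(n,\infty)=2^{2^{\Theta(n)}}$, and $2^{2^{\Omega(n)}}$ expected iterations require a condition number $2^{\Omega(n)}$.
\end{corollary}

\begin{proof}
Let $L=\min\{2^n,8n\kappa^2\}$. By Theorem~\ref{thm:upper}, $\log\log W(n,\kappa)$ is at most $\log L+\log n$ plus a constant that depends only on $\sigma$. Since $\log n\le\min\{n,\log\kappa\}$, this gives the upper bound.

For the lower bound, use Theorem~\ref{thm:lower} with $m=\lfloor\min\{(n-3)/8,\log_C\kappa\}\rfloor$. Add $n-8m-3$ uncoupled variables with $Q_{ii}=\lambda$ and $g_i=1$. They do not change the condition number, and from $I_0=\emptyset$ they stay active. Hence $\log W(n,\kappa)\ge\sigma^32^m-\log2$. As $\kappa\ge n$, the number $m$ tends to infinity with $n$, and the bound follows.
\end{proof}

The same padding extends Theorem~\ref{thm:lower}(i) to all $n\ge11$. With Theorem~\ref{thm:upper}, this gives the entry $2^{\Theta(n)}$ in Table~\ref{tab:summary}.

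\section{Primal and dual tolerances}\label{sec:4}

The sets \eqref{sets} treat $x$ and $s$ differently, since only the multipliers have a tolerance. It is natural to allow a primal tolerance $\rho>0$ as well, and to use
\begin{equation}\label{sets2}
\Imm=\{i\in I\mid x_i\le-\rho\},\qquad \Amm=\{j\in A\mid s_j<-\tol\}.
\end{equation}
In this section, exchangeable indexes, terminal sets and exchange paths refer to \eqref{sets2}. The next theorem shows that this change can create cycles that no rule can leave, whether random or deterministic.

\begin{theorem}\label{thm:trap}
For all $\rho>0$ and $\tol>0$, there is a problem \eqref{qp} with five variables on which no exchange path from $I_0=\emptyset$ reaches a terminal set. Its condition number does not depend on $\rho$ or $\tol$.
\end{theorem}

\begin{proof}
Take
\[
Q=\begin{pmatrix}3&-1&-1&-2&-5\\-1&1&0&3&1\\-1&0&2&-1&0\\-2&3&-1&10&0\\-5&1&0&0&21\end{pmatrix},\qquad
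g=\begin{pmatrix}-78\\24\\3\\14\\361\end{pmatrix},\qquad
\tau=\begin{pmatrix}77\\1/380\\47/2\\77/2\\1\end{pmatrix}.
\]
The matrix is positive definite, because
\[
x^TQx=(x_2-x_1+3x_4+x_5)^2+(x_4+x_1-x_3-3x_5)^2+(x_1-x_5)^2+(x_3-3x_5)^2+x_5^2.
\]
The required problem is obtained from Lemma~\ref{lem:scale} with $\alpha=1/(\rho\,\tol)$. Its matrix depends on $\rho$ and $\tol$ only through a scalar factor. In terms of the unscaled data above, an active index $j$ is exchangeable when $s_j<-\tau_j$, and an inactive index $i$ is exchangeable when $x_i\le-1/\tau_i$. Note that $1/\tau_2=380$ and that $1/\tau_i\le1$ for $i\ne2$.

Table~\ref{tab:trap} lists the vectors \eqref{kkt} at seven sets. Each row can be checked by substitution into $s=Qx+g$. At each of these sets exactly one index is exchangeable. Exchanging it leads to the next row, and from the last row to $\{3,4,5\}$.

\begin{table}[htb]
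\centering
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{|l|l|l|c|}
\hline
$I$ & $x$ & $s$ & exchangeable\\
\hline
$\emptyset$ & $(0,0,0,0,0)$ & $(-78,24,3,14,361)$ & 1\\
$\{1\}$ & $(26,0,0,0,0)$ & $(0,-2,-23,-38,231)$ & 2\\
$\{1,2\}$ & $(27,3,0,0,0)$ & $(0,0,-24,-31,229)$ & 3\\
$\{1,2,3\}$ & $(35,11,16,0,0)$ & $(0,0,0,-39,197)$ & 4\\
$\{1,2,3,4\}$ & $(-4,-379,55,117,0)$ & $(0,0,0,0,2)$ & 1\\
$\{2,3,4\}$ & $(0,-363,55,113,0)$ & $(4,0,0,0,-2)$ & 5\\
$\{2,3,4,5\}$ & $(0,-382,58,119,1)$ & $(3,0,0,0,0)$ & 2\\
\hline
\end{tabular}
\caption{The forced part of the cycle in Theorem~\ref{thm:trap}.}\label{tab:trap}
\end{table}

Now let $I$ be a nonempty subset of $\{3,4,5\}$. Then
\[
(x_3,x_4)\in\Big\{(0,0),\ \big(-\tfrac32,0\big),\ \big(0,-\tfrac75\big),\ \big(-\tfrac{44}{19},-\tfrac{31}{19}\big)\Big\},\qquad x_5\in\Big\{0,-\tfrac{361}{21}\Big\}.
\]
Every inactive component is less than $-1$, so $I$ is not terminal. Moreover,
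\[
s_1=-78-x_3-2x_4-5x_5>-77,\qquad s_2=24+3x_4+x_5\ge24-\tfrac{93}{19}-\tfrac{361}{21}>0.
\]
Thus neither $1$ nor $2$ is exchangeable, and the next set is again a subset of $\{3,4,5\}$, possibly empty. The seven sets of Table~\ref{tab:trap} and the seven nonempty subsets of $\{3,4,5\}$ therefore form a family that no exchange path can leave. None of them is terminal.
\end{proof}

No comparison in this proof is an equality. The conclusion is therefore unchanged if the primal test in \eqref{sets2} is made strict, or if the data are perturbed by a sufficiently small amount. It applies in particular to RAS, to Murty's rule and to the safeguarded block exchanges of \cite{JP}, whenever these select their indexes from \eqref{sets2}.

\section{Conclusions}\label{sec:5}

We have found two limits on the termination theorem of Gu and Gao. With a positive dual tolerance, the worst-case expected number of iterations of RAS is $2^{2^{\Theta(n)}}$ for fixed $\sigma$. Neither a sharper analysis nor a different choice of probabilities in $[\sigma,1-\sigma]$ can change this order. With a primal tolerance as well, the method need not terminate at all.

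These are worst-case results, and they do not conflict with the small iteration counts observed on random problems in \cite{GG}. In our examples the decisive multipliers lie close to $-\tol$, and in Section~\ref{sec:3} the condition number is exponential, as Corollary~\ref{cor} requires.

Both effects come from letting a tolerance decide which indexes may be exchanged. Suppose instead that the exchanges are selected from \eqref{sets} with $\tol=0$, and that the tolerances are used only in the stopping test. In exact arithmetic the run is then an initial part of a run without tolerances, so Theorem~\ref{thm:upper} gives $\E T\le n\sigma^{-n^2}$.

For a positive dual tolerance and fixed $\sigma$, our bounds place $\log_2\log_2W(n,\infty)$ between $n/8-O(1)$ and $n+O(\log n)$. We have not determined the exact coefficient of $n$.

\begin{thebibliography}{99}

\bibitem{BDHM} E.~Bach, Y.~Disser, S.~Huiberts and N.~Mosis, \emph{An unconditional lower bound for the active-set method in almost-linear programming}, arXiv:2507.16648, 2025.

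\bibitem{CHR} F.~E. Curtis, Z.~Han and D.~P. Robinson, \emph{A globally convergent primal-dual active-set framework for large-scale convex quadratic optimization}, Comput. Optim. Appl., 60 (2015), pp.~311--341.

\bibitem{DHR} J.~A. De~Loera, J.~Haddock and L.~Rademacher, \emph{The minimum Euclidean-norm point in a convex polytope: Wolfe's combinatorial algorithm is exponential}, SIAM J. Comput., 49 (2020), pp.~138--169.

\bibitem{DM25} Y.~Disser and N.~Mosis, \emph{An unconditional lower bound for the active-set method on the hypercube}, arXiv:2502.18019, 2025.

\bibitem{DM26} Y.~Disser and N.~Mosis, \emph{Wolfe's minimum-norm-point method generalizes the simplex method}, arXiv:2611.12680, 2026.

\bibitem{Fletcher} R.~Fletcher, \emph{A general quadratic programming algorithm}, J. Inst. Math. Appl., 7 (1971), pp.~76--91.

\bibitem{FFGL} J.~Foniok, K.~Fukuda, B.~G\"artner and H.-J. L\"uthi, \emph{Pivoting in linear complementarity: Two polynomial-time cases}, Discrete Comput. Geom., 42 (2009), pp.~187--205.

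\bibitem{GG} R.~Gu and B.~Gao, \emph{A random active set method for strictly convex quadratic problem with simple bounds}, arXiv:2111.13941, 2021.

\bibitem{HL} A.~Haken and M.~Luby, \emph{Steepest descent can take exponential time for symmetric connection networks}, Complex Systems, 2 (1988), pp.~191--196.

\bibitem{HM} J.~A.~J. Hall and K.~I.~M. McKinnon, \emph{The simplest examples where the simplex method cycles and conditions where EXPAND fails to prevent cycling}, Math. Program., 100 (2004), pp.~133--150.

\bibitem{JP} J.~J. J\'udice and F.~M. Pires, \emph{A block principal pivoting algorithm for large-scale strictly monotone linear complementarity problems}, Comput. Oper. Res., 21 (1994), pp.~587--596.

\bibitem{KR} K.~Kunisch and F.~Rendl, \emph{An infeasible active set method for quadratic problems with simple bounds}, SIAM J. Optim., 14 (2003), pp.~35--52.

\bibitem{MT} B.~Monien and T.~Tscheuschner, \emph{On the power of nodes of degree four in the local max-cut problem}, in Algorithms and Complexity (CIAC 2010), Lecture Notes in Comput. Sci. 6078, Springer, 2010, pp.~264--275.

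\bibitem{Morris} W.~D. Morris, Jr., \emph{Randomized pivot algorithms for P-matrix linear complementarity problems}, Math. Program., 92 (2002), pp.~285--296.

\bibitem{Murty} K.~G. Murty, \emph{Note on a Bard-type scheme for solving the complementarity problem}, Opsearch, 11 (1974), pp.~123--130.

\bibitem{SY} A.~A. Sch\"affer and M.~Yannakakis, \emph{Simple local search problems that are hard to solve}, SIAM J. Comput., 20 (1991), pp.~56--87.

\bibitem{SW} A.~Stickney and L.~Watson, \emph{Digraph models of Bard-type algorithms for the linear complementarity problem}, Math. Oper. Res., 3 (1978), pp.~322--333.

\bibitem{TvH} M.~H. Teunisse and M.~van Hecke, \emph{Transition graphs of interacting hysterons: Structure, design, organization and statistics}, arXiv:2404.11344, 2024.

\end{thebibliography}
\end{document}
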